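\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Yt}{\tilde{Y}}

\title{\LARGE\bf Two-Sided Admittance Matrix Concentration with Optimal\\ Dilation Constants under Independent Line Contingencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

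\begin{abstract}
This paper gives matching upper and lower bounds for the spectral fluctuations of the admittance matrix when lines switch independently. The topology is any simple graph, and the admittances and switching probabilities are arbitrary. We prove that the expected total excess of the singular values of the centered matrix over $(\kappa+\eps)t$ is at most $K_\eps$ times the expected total excess of the moduli of its diagonal entries over $t$. This holds at every level $t>0$, and $K_\eps$ depends only on $\eps\in(0,1]$. The dilation constant is $\kappa=\pi$ for arbitrary complex admittances and $\kappa=2$ for admittances with a common phase. Neither value can be lowered. In the second case $K_\eps=e^{C/\eps}$, which is optimal up to the value of $C$. Consequently, $n$ scalar nodal distributions determine the expected operator norm up to a universal factor. At levels not small compared with the largest admittance, they also determine its tail, up to the same dilation and a prefactor independent of the network.
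\end{abstract}

\section{Introduction}
\label{sec:intro}
Outages and switching actions enter the power flow equations through the admittance matrix. A risk study therefore needs to know how far this matrix can move from its mean, and with what probability. An upper bound alone leaves open whether a predicted risk is real.

Talkington et al.~\cite{source} studied this question for independently switched lines. Suppose that line $l$ has admittance $y_l$ with $|y_l|\le1$ and is closed with probability $p_l$. Let $d_i=\sum_{l\ni i}2p_l(1-p_l)|y_l|^2$ be the criticality of node $i$, and put $\Delta_c=\max_id_i$ and $\bar D=\sum_id_i/\Delta_c$. Their main result \cite[Thm.~3]{source} states that the centered admittance matrix $\Yt$ satisfies
\begin{align}
\Pr(\|\Yt\|\ge t)&\le4\bar D\exp\Big(\frac{-t^2}{4(\Delta_c+t/3)}\Big)\qquad\text{for }t\ge\sqrt{2\Delta_c}+2/3,\label{eq:old-tail}\\
\E\|\Yt\|&\le C\Big(\sqrt{2\Delta_c\log(1+\bar D)}+2\log(1+\bar D)\Big).\label{eq:old-mean}
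\end{align}
These estimates come from the matrix Bernstein inequality \cite{tropp}, and they can be off by an unbounded factor. We replace them with two-sided estimates that hold for every network in this model.

\paragraph{Proposed Approach}
Consider a simple graph on the nodes $1,\dots,n$, and let $a_l=e_i-e_k$ for each line $l=(i,k)$. With independent line states $\xi_l\sim\mathsf{Ber}(p_l)$, set
\begin{equation}\label{eq:model}
Y=\sum_l y_l\xi_l\,a_la_l^\top,\qquad \Yt=Y-\E Y=\sum_lw_l\,a_la_l^\top,\qquad w_l=y_l(\xi_l-p_l).
\end{equation}
We compare $\Yt$ with its own diagonal. By Gershgorin's theorem, a Laplacian with nonnegative weights has norm at most twice its largest diagonal entry. No such inequality holds for individual realizations of $\Yt$, since the centered weights can cancel at every node. We show that it does hold in distribution.

The closest earlier result is due to Bandeira \cite{bandeira}. For real weights bounded by $\sigma_\infty$, with the same total variance $\sigma^2\gtrsim\sigma_\infty^2\log n$ at all nodes, he shows that the largest eigenvalue is, with high probability, within a factor $1+O((\log n)^{-1/2})$ of the largest diagonal entry. He also treats comparable nodal variances and somewhat smaller $\sigma$. Campbell, Luh and O'Rourke \cite{clo} study the extreme eigenvalues when the weights form a sub-Gaussian Wigner matrix. Both settings exclude sparse, uneven networks.

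The off-diagonal part of $\Yt$ has independent entries, up to symmetry. Building on \cite{bvh}, Lata{\l}a, van Handel and Youssef \cite[Cor.~1.4]{lvhy} compare the tail of the norm of a Gaussian matrix of this kind with the tail of its largest row norm, up to an unspecified dilation. An example of Seginer \cite{seginer} shows that this comparison fails for bounded entries. Recently, Fang \cite{fang} (for random signs) and Meller \cite{meller} (for entries with regularly growing moments) proved the two-sided formula for the expected norm conjectured in \cite{ls}. Meller also obtains the higher moments. His constants depend on the moment regularity, which degenerates as $p_l$ tends to $0$ or $1$, as it does for reliable lines.

\paragraph{Contributions}
Our results require no balance between nodes, no lower bound on degrees, and no restriction on the $p_l$.
\begin{enumerate}
\item \emph{Nodal control of the whole spectrum:} We bound the expected excess of all singular values over $(\kappa+\eps)t$ by a constant $K_\eps$ times that of the diagonal over $t$. Here $\kappa=\pi$ in general, and $\kappa=2$ when the admittances share a phase.
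\item \emph{Two-sided risk bounds:} We determine $\E\|\Yt\|$ up to a universal factor. We also bound the tail of $\|\Yt\|$ at $(\kappa+\eps)t$ by the tail of the largest diagonal modulus at $t$, with prefactor $K_\eps(1+\max_l|y_l|/t)$.
\item \emph{Optimality:} We show that $\pi$ and $2$ are the best dilation constants in their respective classes. For a common phase, the best prefactor is $e^{\Theta(1/\eps)}$ as $\eps\to0$.
\end{enumerate}

Section~\ref{sec:main} states the bounds, and Section~\ref{sec:app} applies them to linearized power flow. Section~\ref{sec:sharp} tests them on extremal networks, and Section~\ref{sec:conc} concludes. The theorems are proved in the Appendix.

\section{Bounding the Spectrum by Nodal Deviations}
\label{sec:main}
Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences, and $x_+=\max\{x,0\}$.

\begin{assumption}[Independent contingencies]\label{as:model}
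The matrix $\Yt$ is given by \eqref{eq:model} on a simple graph, with arbitrary $y_l\in\C$, arbitrary $p_l\in[0,1]$, and independent $\xi_l\sim\mathsf{Ber}(p_l)$.
\end{assumption}

\begin{definition}[Nodal deviations and spectral excess]
The \emph{deviation} of node $i$ is $D_i=\Yt_{ii}=\sum_{l\ni i}w_l$. We write
\[
D_*=\max_i|D_i|,\qquad y_*=\max_l|y_l|,\qquad \Sigma(t)=\sum_{i=1}^n\Pr(|D_i|>t).
\]
The \emph{spectral excess} over $s\ge0$ of a matrix $M$ with singular values $\sigma_k(M)$ is $T_s(M)=\sum_k(\sigma_k(M)-s)_+$.
\end{definition}

Each term of $\Sigma(t)$ involves only the lines at one node. It can be computed exactly from their $2^{\deg(i)}$ states.

\begin{definition}[Common phase]
The admittances have a \emph{common phase} if they are all real multiples of one complex number. For $\eps\in(0,1]$, let
\[
(\kappa,K_\eps)=\begin{cases}(2,\ e^{C/\eps})&\text{if the admittances have a common phase},\\ (\pi,\ e^{C/\eps^2})&\text{in general},\end{cases}
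\]
where $C$ is a sufficiently large universal constant.
\end{definition}

Lossless networks, the DC model, and networks with a uniform $R/X$ ratio all have a common phase.

\subsection{All singular values}

\begin{theorem}[Nodal deviations control the spectrum]\label{thm:main}
Under Assumption~\ref{as:model}, for all $t>0$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:main}
\E T_{(\kappa+\eps)t}(\Yt)\ \le\ K_\eps\sum_{i=1}^n\E(|D_i|-t)_+\ \le\ K_\eps\,\E T_t(\Yt).
\end{equation}
\end{theorem}

The proof occupies Appendices~\ref{ap:matrix}--\ref{ap:main}. The second inequality is elementary. For the first, we condition on the lines of large admittance and give each node its own Chernoff parameter. These parameters split every remaining off-diagonal entry into a large and a small piece. Gershgorin's theorem handles the diagonal together with the large pieces, and produces $\kappa$. The small pieces form a matrix with independent entries, which costs only $O(\eps)$ in the dilation.

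\subsection{The operator norm}

\begin{theorem}[Two-sided concentration under uncertain contingencies]\label{thm:norm}
Under Assumption~\ref{as:model}, for all $t>0$ and $\eps\in(0,1]$,
\begin{gather}
\tfrac13\min\{1,\Sigma(t)\}\le\Pr(D_*>t)\le\Pr(\|\Yt\|>t),\label{eq:tail-low}\\
\Pr\big(\|\Yt\|>(\kappa+\eps)t\big)\le K_\eps\Big(1+\frac{y_*}{t}\Big)\Pr(D_*>t).\label{eq:tail-up}
\end{gather}
For every nondecreasing convex $\Psi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:convex}
\E\Psi(D_*)\le\E\Psi(\|\Yt\|)\le K_\eps\,\E\Psi\big((\kappa+\eps)D_*\big).
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
\frac13\int_0^\infty\min\{1,\Sigma(t)\}\,dt\ \le\ \E\|\Yt\|\ \le\ C\int_0^\infty\min\{1,\Sigma(t)\}\,dt.
\end{equation}
\end{theorem}

Theorem~\ref{thm:norm} is proved in Appendix~\ref{ap:norm}. In the range of \eqref{eq:old-tail} we have $1+y_*/t\le5/2$. The lower bounds therefore show that \eqref{eq:tail-up} and \eqref{eq:mean} are at least as strong as \eqref{eq:old-tail} and \eqref{eq:old-mean}, up to universal factors in the level and the prefactor. The same is true for any other valid bound in that range.

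Taking $\Psi(x)=x^r$ with $r\ge1$ compares the $L^r$ norms of $\|\Yt\|$ and $D_*$. Their ratio is at most $2+Cr^{-1/2}$ for a common phase (take $\eps=r^{-1/2}$), and at most $\pi+Cr^{-1/3}$ in general (take $\eps=r^{-1/3}$).

\begin{remark}[Other admittance distributions]
Inequalities \eqref{eq:main}, \eqref{eq:convex} and \eqref{eq:mean} hold with the same constants when $w_l=y_l\zeta_l$ for arbitrary independent, integrable, centered real $\zeta_l$. Indeed, every centered law on $\R$ is a mixture of centered laws with at most two atoms \cite[Lem.~14.4]{kallenberg}, and each term of \eqref{eq:main} is linear in the law of each $w_l$. The deduction of \eqref{eq:convex} and \eqref{eq:mean} from \eqref{eq:main} uses only independence. For arbitrary independent, integrable, centered complex $w_l$, treating $\Re\Yt$ and $\Im\Yt$ separately and using \eqref{eq:subadd} below gives the same three inequalities with $(\kappa,K_\eps)=(4,e^{C/\eps})$.
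\end{remark}

\subsection{An illustrative example: A ring with one hub}
Take a ring of $d^2$ nodes, $d\ge3$, and join a hub to $d$ of them. Let $y_l=1$ and $p_l=1/2$ on all lines. Then $\Delta_c=d/2$ and $\bar D=2(d+1)$, so \eqref{eq:old-mean} is of order $\sqrt{d\log d}$. However, every ring node has $|D_i|\le3/2$, so only the hub contributes to $\Sigma(t)$ for $t\ge3/2$. Hence \eqref{eq:mean} gives the true order $\sqrt d$.

\section{Application: Fluctuations of Linearized Power Flow}
\label{sec:app}
Write $\Yt=\tilde G+\jj\tilde B$. The centered flat start Jacobian of \cite{source} is
\[
\tilde F=\begin{bmatrix}\tilde G&-\tilde B\\-\tilde B&-\tilde G\end{bmatrix}.
\]
As computed in \cite[Sec.~IV]{source}, linearizing the injections $u\mapsto\diag(u)\overline{Yu}$ in rectangular coordinates leaves the remainder $\diag(h)\overline{Yh}$ after a voltage step $h\in\C^n$. The worst fluctuation of this remainder about its mean is
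\[
\mathcal R=\sup_{\|h\|_2\le1}\big\|\diag(h)\overline{\Yt h}\big\|_2 .
\]

\begin{proposition}
Under Assumption~\ref{as:model}, Theorem~\ref{thm:norm} holds with $\|\tilde F\|$ or $\mathcal R$ in place of $\|\Yt\|$.
\end{proposition}
\begin{proof}
The matrix $\tilde F$ represents the real-linear map $h\mapsto\overline{\Yt h}$, so $\|\tilde F\|=\|\Yt\|$. The choices $h=e_i$ give $\mathcal R\ge D_*$, and $\|h\|_\infty\le1$ gives $\mathcal R\le\|\Yt\|$.
\end{proof}

\section{Validation on Extremal Networks}
\label{sec:sharp}
\subsection{Bound Evaluation}

\begin{proposition}[Optimality]\label{prop:sharp}
The following hold within Assumption~\ref{as:model}.
\begin{enumerate}
\item[(i)] For every $\kappa'<\pi$, there are a network and a level $t>0$ such that $D_*\le t$ always and $\Pr(\|\Yt\|>\kappa't)\ge1/2$. For $\kappa'<2$, the admittances can be taken positive. Thus no prefactor permits a smaller $\kappa$ in \eqref{eq:main} or \eqref{eq:tail-up}.
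\item[(ii)] If \eqref{eq:main} or \eqref{eq:tail-up} holds with $\kappa=2$ for all trees with positive admittances, then $K_\eps\ge e^{c/\eps}$ for all sufficiently small $\eps$.
\item[(iii)] The order $y_*/t$ of the prefactor in \eqref{eq:tail-up} cannot be improved as $t/y_*\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A single line with $y=2$ and $p=1/2$ has $D_*=1$ and $\|\Yt\|=2$.

For the complex case, take the complete graph with $y_{ik}=\omega^{i+k}$, where $\omega=e^{2\pi\jj/n}$, and with $p_l=1/n$. A sum of distinct $n$th roots of unity has largest modulus when it consists of the roots in a half-plane. These are consecutive, so the modulus is at most $1/\sin(\pi/n)$. Since $|\E Y_{ii}|=1/n$, we always have $D_*\le t:=1/\sin(\pi/n)+1/n$. If all lines are closed, then $\Yt_{ik}=-(1-1/n)\omega^{i+k}$ for all $i,k$, including $i=k$. In that case $\|\Yt\|=n-1$, and $(n-1)/t\to\pi$. Among sufficiently many disjoint copies of this graph, some copy is fully closed with probability at least $1/2$.

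(ii) Attach $N$ paths $0$--$k$--$k'$ to a hub $0$. Give the inner lines admittance $2a$ and the outer lines admittance $2(1-a)$, with all $p_l=1/2$. Choose $Na^2=60\eps$, with $N$ so large that $a\le\eps/3$. Every node except the hub has $|D_i|\le1$. Hoeffding's inequality gives $\Pr(|D_0|>s)\le2e^{-s^2/(120\eps)}$. For small $\eps$, it follows that both $\Pr(D_*>1)$ and $\sum_i\E(|D_i|-1)_+$ are at most $2e^{-1/(120\eps)}$.

Let $A$ be the set of paths whose outer line is closed. With probability at least $1/4$, we have $|A|\ge N/2$ and $|D_0|\le1$. On this event, set $x_0=\sqrt{0.6\eps}$, set $x_k=-x_{k'}=-\operatorname{sign}(w_{0k})/\sqrt{2|A|}$ for $k\in A$, and let the other coordinates vanish. Then $\|x\|_2^2=1+0.6\eps$ and
\[
x^\top\Yt x\ge2(1-a)-x_0^2+x_0a\sqrt{2|A|}-\frac a2\ge2+4.4\eps\ge(2+2\eps)\|x\|_2^2 .
\]
At $t=1$, the left sides of \eqref{eq:main} and \eqref{eq:tail-up} are thus at least $\eps/4$ and $1/4$, respectively, while $y_*\le2$.

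(iii) Take a $4$-cycle with unit admittances and probabilities $\delta,1-\delta,\delta,1-\delta$. With probability at least $1-4\delta$, the weights are $-\delta,\delta,-\delta,\delta$, so that $D_*=0$ and $\|\Yt\|\ge\delta$. At $t=\delta/5$, the ratio of the two probabilities in \eqref{eq:tail-up} is at least $(1-4\delta)/(4\delta)$.
\end{proof}

\subsection{Discussion}
The experiments in \cite[Sec.~V]{source} led its authors to ask whether $\Yt$ scales like a matrix with independent entries, with no logarithm in the leading term. Formula \eqref{eq:mean} decides this for each network: a logarithm appears exactly when it appears in the largest nodal deviation. It is absent for the ring with one hub. It is present for the complete graph with $y_l=1$ and $p_l=1/2$, where $\E\|\Yt\|$ is of order $\sqrt{n\log n}$, in agreement with \cite{bandeira}.

We have not optimized the universal constant in $K_\eps$, and the value given by the proof is large. On small test systems, \eqref{eq:old-tail} may therefore remain the better numerical upper bound. The lower bounds in \eqref{eq:tail-low} and \eqref{eq:mean} can be used as they stand.

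\section{Conclusions}
\label{sec:conc}
Under independent line contingencies, the spectral excess of the centered admittance matrix is controlled from both sides by its diagonal. The optimal dilation is $\pi$ for arbitrary complex admittances and $2$ for a common phase. Up to a universal factor, the expected norm depends only on the parameters of the lines meeting at each node.

\subsection{Future Work}
The extremal network for $\pi$ uses all phases. For admittances confined to a quadrant, our results place the optimal dilation in $[2,\pi]$ but do not determine it. We also do not know the optimal dependence of $K_\eps$ on $\eps$ for general phases. Correlated outages are not covered.

\section*{AI Usage Disclosure}
This paper, including its proofs, was written by an AI system (Claude).

\appendix

We use two standard facts. First, $T_s(M)=\max_{0\le k\le n}(\|M\|_{(k)}-ks)$, where the Ky Fan norm $\|M\|_{(k)}$ is the sum of the $k$ largest singular values. This norm dominates the sum of the moduli of any $k$ diagonal entries. Hence
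\begin{equation}\label{eq:subadd}
T_{s+s'}(M+M')\le T_s(M)+T_{s'}(M'),\qquad T_s(M)\ge\sum_i(|M_{ii}|-s)_+ .
\end{equation}
The latter gives the second inequality in \eqref{eq:main}. Second, for Hermitian $H$, the trace of the positive part, $\tr H_+=\max_{0\preceq\Pi\preceq I}\tr(\Pi H)$, is monotone and subadditive. Writing $H-s$ for $H-sI$, we have $T_s(H)=\tr(H-s)_++\tr(-H-s)_+$.

\subsection{A matrix bound with one exponent per node}
\label{ap:matrix}
The proof of the next lemma combines the moment comparison of \cite{bvh} with a block decomposition modeled on \cite{lvhy}. The remainder is handled by a second moment estimate of the kind used in \cite[Lem.~2.2]{meller}.

\begin{lemma}\label{lem:matrix}
Let $X$ be an $n\times n$ real symmetric matrix with zero diagonal and independent centered entries above the diagonal. Suppose that $\theta_i\ge1$, $\sum_k\E X_{ik}^2\le1$ and $X_{ik}^2\le1/\min\{\theta_i,\theta_k\}$ for all $i,k$. Then, for a universal constant $C_1$,
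\[
\E\tr(X-C_1)_+\le C_1\Theta,\qquad\text{where }\Theta=\sum_ie^{-\theta_i}.
\]
\end{lemma}

\begin{proof}
\emph{Equal exponents.} Suppose first that all $\theta_i$ equal an integer $\theta$. Let $X^\circ$ be obtained by multiplying the entries of $X$ symmetrically by independent uniform signs. Symmetrization gives $\E\tr X^{2\theta}\le4^\theta\E\tr(X^\circ)^{2\theta}$. Expand the last trace over closed walks of length $2\theta$. Only walks using each edge an even number of times contribute. Group them by shape, that is, up to relabeling of the vertices.

A shape has $v\le\theta+1$ vertices. Keep two factors on each edge of a spanning tree, bound the other factors by $\theta^{-1/2}$, and sum over labels starting from the leaves. This shows that the shape contributes at most $n\theta^{v-1-\theta}$.

Let $G_r$ be the $r\times r$ symmetric matrix with independent standard Gaussian entries on and above the diagonal. The same shape contributes at least $2\theta(2\theta-1)\cdots(2\theta-v+1)\ge2\theta\cdot\theta^{v-1}$ to $\E\tr G_{2\theta}^{2\theta}$, and no walk contributes negatively. Thus $\E\tr(X^\circ)^{2\theta}\le n\theta^{-\theta}\E\|G_{2\theta}\|^{2\theta}$. By \cite[Lem.~2.2]{bvh}, $(\E\|G_r\|^{2q})^{1/2q}\le2\sqrt r+2\sqrt{2q}$ for $q\ge2$. Taking $r=q=2\theta$ gives $\E\tr X^{2\theta}\le n\,14^{2\theta}$. With $L=14e^{10}$, the inequality $(x-L)_+\le L(x/L)^{2\theta}$ yields
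\begin{equation}\label{eq:homog}
\E\tr(X-L)_+\le Lne^{-20\theta}.
\end{equation}

\emph{Levels.} In the general case, put $\delta_h=e^{-8\cdot4^h}$ and $I_0=\{i:\theta_i<4\}$. For $h\ge1$, put
\[
I_h=I_{h-1}\cup\{i:\theta_i<4^{h+1}\}\cup\Big\{i:\sum_{k\in I_{h-1}}\E X_{ik}^2>\delta_{h-1}\Big\}.
\]
Then $|I_0|\le\Theta e^4$ and $|I_h|\le2|I_{h-1}|/\delta_{h-1}+\Theta e^{4\cdot4^h}$. By induction,
\begin{equation}\label{eq:levels}
|I_h|\le2\Theta e^{4\cdot4^h},\qquad\text{and hence}\qquad\sum_h\delta_h|I_h|\le\Theta .
\end{equation}
The \emph{level} of $i$ is the least $h$ with $i\in I_h$. An index of level $h$ has $\theta_i\ge4^h$. So $X_{ik}^2\le4^{-h}$ whenever $i$ and $k$ both have level at least $h$.

\emph{Nearby levels.} Let $X^{(h)}$ retain the entries joining level $h$ to level $h$ or $h+1$. By \eqref{eq:homog} and \eqref{eq:levels},
\[
\E\tr(X^{(h)}-L)_+\le L|I_{h+1}|e^{-20\cdot4^h}\le2L\Theta e^{-4\cdot4^h}.
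\]
The blocks with even $h$ occupy disjoint index sets, as do those with odd $h$. Therefore $\E\tr(\sum_hX^{(h)}-2L)_+\le L\Theta$.

\emph{Distant levels.} The rest of $X$ is $Q+Q^\top$, where $Q_{ik}=X_{ik}$ if the level of $k$ exceeds that of $i$ by at least $2$, and $Q_{ik}=0$ otherwise. The entries of $Q$ are independent. Let $c_{kh}$ be the sum of $\E Q_{ik}^2$ over all $i$ of level $h$. It vanishes unless $k\notin I_{h+1}$, so $c_{kh}\le\delta_h$. Also $\sum_kc_{kh}\le|I_h|$. The off-diagonal part $O$ of $QQ^\top$ thus satisfies
\[
\E\tr(O-1)_+\le\E\|O\|_F^2\le\sum_k\Big(\sum_hc_{kh}\Big)^2\le2\sum_h|I_h|\sum_{h'\ge h}\delta_{h'}\le4\Theta .
\]
If $i$ has level $h$, then $4^h(QQ^\top)_{ii}$ is a sum of independent $[0,1]$-valued variables with total mean at most $4^h$. Its exponential has mean at most $e^{2\cdot4^h}$, so $\E((QQ^\top)_{ii}-10)_+\le\delta_h$. With \eqref{eq:levels}, this gives $\E\tr(QQ^\top-11)_+\le5\Theta$. Since $(x-4)_+\le(x^2-11)_+$ for $x\ge0$, we obtain $\E\tr(Q+Q^\top-8)_+\le2\E T_4(Q)\le10\Theta$. The lemma follows with $C_1=2L+8$.
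\end{proof}

\subsection{Two scalar inequalities}
\label{ap:scalar}
In Appendices~\ref{ap:scalar}--\ref{ap:main} we assume $0<\eps\le1/100$. The first lemma reverses the Chernoff bound by Cram\'er's change of measure. We use the Berry--Esseen theorem with constant $1$ \cite{vanbeek}: if a sum of independent centered variables bounded by $m$ has variance $v>0$, then its distribution function is uniformly within $m/\sqrt v$ of that of $N(0,v)$.

\begin{lemma}\label{lem:reverse}
Let $S$ be a finite sum of independent centered real variables $u_l$ with $|u_l|\le\eps$. For every $s\le2$,
\[
\inf_{\lambda\ge0}\E e^{\lambda(S-s-40\eps)}\le\eps^{-1}\Pr(S>s).
\]
\end{lemma}

\begin{proof}
We first note that any sum $S'$ of independent $[-\eps,\eps]$-valued variables with variance $v\le5$ satisfies
\begin{equation}\label{eq:ball}
\Pr(|S'-\E S'|<20\eps)\ge\eps .
\end{equation}
If $\sqrt v\le10\eps$, this follows from Chebyshev's inequality. Otherwise $x=20\eps/\sqrt v<2$, so the standard normal mass of $(-x,x)$ is at least $0.47x$. Berry--Esseen then gives the lower bound $0.47x-0.2x\ge\eps$.

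If $\operatorname{var}S\ge4$, Berry--Esseen gives $\Pr(S>s)\ge0.15-\eps/2\ge\eps$, and $\lambda=0$ suffices. Assume that $\operatorname{var}S<4$. If $s+20\eps\le0$, then $\lambda=0$ suffices by \eqref{eq:ball}. If $S\le s+20\eps$ almost surely, the infimum is zero.

In the remaining case, choose $\lambda>0$ so that $S$ has mean $s+20\eps$ under the law with density $e^{\lambda S}/\E e^{\lambda S}$. The $u_l$ remain independent under this law. For $|u|\le\eps$ we have $u^2e^{\lambda u}\le u^2+\eps u(e^{\lambda u}-1)$. Since $\E e^{\lambda u_l}\ge1$, the new variance of $S$ is at most $4+\eps(s+20\eps)\le5$. Applying \eqref{eq:ball} under the new law gives
\[
\Pr(s<S<s+40\eps)\ge\eps\,e^{-\lambda(s+40\eps)}\E e^{\lambda S}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:line}
Let $\xi\sim\mathsf{Ber}(p)$ with $0<p\le1/2$, let $u=a(\xi-p)$ with $a\in\R$, and let $\lambda>0$. Then
\begin{gather}
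\log\E e^{\lambda u}\ge\tfrac p8\min\{\lambda|a|,\lambda^2a^2\},\label{eq:line1}\\
\E\exp\Big(\tfrac\lambda2\big[u+(|a|-4/\lambda)_+|\xi-p|\big]\Big)\le\E e^{\lambda u}.\label{eq:line2}
\end{gather}
\end{lemma}

\begin{proof}
Put $x=\lambda|a|$ and $\beta=\min\{1,x\}/4$. Under $\mathsf{Ber}(p(1+\beta\operatorname{sign}a))$, the mean of $\lambda u$ is $p\beta x$. The relative entropy of this law with respect to $\mathsf{Ber}(p)$ is at most its $\chi^2$-divergence, which is at most $2p\beta^2$. The Gibbs variational inequality gives $\log\E e^{\lambda u}\ge p\beta x-2p\beta^2$, which implies \eqref{eq:line1}.

If $x\le4$, then \eqref{eq:line2} follows from $\E e^{\lambda u/2}\le(\E e^{\lambda u})^{1/2}$ and $\E e^{\lambda u}\ge1$. Let $x>4$ and $z=x-2$. For some $\gamma\in\{p,1-p\}$, the variable $\lambda u$ equals $x(1-\gamma)$ with probability $\gamma$ and $-x\gamma$ otherwise. The corresponding exponents on the left of \eqref{eq:line2} are $z(1-\gamma)$ and $-2\gamma$. The first change lowers the expectation by
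\[
\gamma e^{z(1-\gamma)}\big(e^{2(1-\gamma)}-1\big)\ge(1-\gamma)\cdot2\gamma\big(1+z(1-\gamma)\big).
\]
The second raises it by $(1-\gamma)e^{-2\gamma}(1-e^{-z\gamma})\le(1-\gamma)\min\{1,z\gamma\}$. Finally, $2\gamma(1+z(1-\gamma))$ is at least $1$ if $\gamma\ge1/2$, and at least $z\gamma$ if $\gamma\le1/2$.
\end{proof}

\subsection{Conditioning on the strong lines}
\label{ap:node}
By scaling, we take $t=1$ in Theorem~\ref{thm:main}, and we put $q_i=\E(|D_i|-1)_+$. Replacing $(y_l,\xi_l,p_l)$ by $(-y_l,1-\xi_l,1-p_l)$ leaves $w_l$ unchanged. After discarding lines with $w_l=0$ almost surely, we may therefore assume that $y_l\ne0$ and $0<p_l\le1/2$.

Call a line \emph{strong} if $|y_l|>\eps$, and \emph{weak} otherwise. Let $\mathcal F$ be the $\sigma$-field generated by the states of the strong lines. For $z\in\C$ and $\phi\in\R$, write $z^\phi=\Re(e^{-\jj\phi}z)$. Define
\[
Z_i=\sum_{\text{weak }l\ni i}w_l,\qquad U_i=\sum_{\text{strong }l\ni i}|w_l|,\qquad J_i(\phi)=\sum_{\text{strong }l\ni i}(w_l^\phi)_+,
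\]
\[
r_i=\sup_\phi\ \Pr\big(J_i(\phi)+Z_i^\phi>1+2\eps\,\big|\,\mathcal F\big).
\]
The next lemma shows that ignoring cancellations among strong lines costs only a factor $e^{C/\eps}$.

\begin{lemma}\label{lem:node}
For every node $i$, we have $\E(\|\Yt e_i\|_2-5)_+\le5q_i$ and $\E r_i\le e^{C/\eps}q_i$.
\end{lemma}

\begin{proof}
We drop the index $i$ and consider only the lines at this node. Let $w'$ be an independent copy of the vector $w$, and let $\delta=w-w'$. Given their moduli, the nonzero $\delta_l$ equal $\pm y_l$ with independent uniform signs. Let $g$ be the conditional mean of $(|\sum_l\delta_l|-2)_+$ given these moduli. Then $\E g\le2q$.

Khintchine's inequality gives $\|\delta\|_2\le2(g+2)$. By Jensen's inequality, $\E(\|w\|_2-4)_+\le\E(\|\delta\|_2-4)_+\le4q$. Since $\|\Yt e_i\|_2\le|D|+\|w\|_2$, the first claim follows. For the second, we may assume $2^{9/\eps}q\le1/2$, because $r\le1$.

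\emph{Step 1: The total strong weight.} Let $U^*=\sum_{\text{strong }l}|\delta_l|$. Each nonzero term exceeds $\eps$. So if $U^*>8$, some set of at most $9/\eps$ terms already has sum greater than $8$. Aligning their real parts or their imaginary parts gives a choice of signs for which these $\delta_l$ have a sum of modulus greater than $4$. Averaging over the other signs by Jensen's inequality gives $g\ge2\cdot2^{-9/\eps}$. Hence
\[
\beta:=\Pr(U^*>8)\le2^{9/\eps}q\le1/2 .
\]
The same use of Jensen's inequality gives $(\max_l|\delta_l|-2)_+\le g$. As in the Hoffmann-J{\o}rgensen inequality \cite[Ch.~6]{lt}, stop the partial sums of $U^*$ when they first exceed $8$. The later terms are independent of the earlier ones, so
\[
\E(U^*-10)_+\le2q+\beta\E U^*\le2q+10\beta+\tfrac12\E(U^*-10)_+ .
\]
Since $U\le\E[U^*\mid w]$, we conclude that
\begin{equation}\label{eq:U}
\E(U-10)_+\le24\cdot2^{9/\eps}q\le12 .
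\end{equation}
A strong line with $\xi_l=1$ has $|w_l|\ge\eps/2$. Thus $N=\sum_{\text{strong }l}\xi_l$ satisfies $N\le2U/\eps$, and $\sum_{\text{strong }l}p_l=\E N\le44/\eps$.

\emph{Step 2: Resampling.} Fix $\phi$. Put $\hat w_l=w_l'$ if $l$ is strong and $w_l^\phi<0$, and put $\hat w_l=w_l$ otherwise. Define $\hat D,\hat U$ from $\hat w$, and $U'$ from $w'$. Since $\E[\hat D^\phi\mid w]=J(\phi)+Z^\phi$, we have
\[
\E(J(\phi)+Z^\phi-1)_+\le\E(|\hat D|-1)_+ .
\]
The resampled states are independent, and a strong line now has parameter $p_l$, $p_l^2$ or $2p_l-p_l^2$. Its likelihood ratio against $\mathsf{Ber}(p_l)$ is at most $2$ in state $1$, and at most $1+p_l$ in state $0$. So the law of $\hat w$ has density at most $2^Ne^{44/\eps}$ with respect to the law of $w$. On configurations with $U\le22$, this is at most $e^{88/\eps}$. The event $\{\hat U\le22\}$ therefore contributes at most $e^{88/\eps}q$ to $\E(|\hat D|-1)_+$.

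On $\{\hat U>22\}$ we have $\hat U\le11(\hat U-20)$. Since $\hat U\le U+U'$, on this event
\[
(|\hat D|-1)_+\le(|Z|-1)_++11(U-10)_++11(U'-10)_+ .
\]
Jensen's inequality gives $\E(|Z|-1)_+\le q$. Together with \eqref{eq:U}, this proves
\begin{equation}\label{eq:onephi}
\E(J(\phi)+Z^\phi-1)_+\le e^{C/\eps}q .
\end{equation}

\emph{Step 3: All directions.} We have $J(\phi)+Z^\phi=\max_A(Z+\sum_{l\in A}w_l)^\phi$, where $A$ ranges over sets of strong lines. If this exceeds $1+2\eps$ for some $\phi$, then one of the points $Z+\sum_{l\in A}w_l$ has modulus greater than $1+2\eps$. In that case $J(\phi')+Z^{\phi'}\ge1+\eps$ for one of $\lceil10/\eps\rceil$ fixed, equally spaced angles $\phi'$. Markov's inequality and \eqref{eq:onephi} give $\E r\le\lceil10/\eps\rceil\eps^{-1}e^{C/\eps}q$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ap:main}
\begin{proof}
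We keep the conventions of Appendix~\ref{ap:node}. If the admittances have a common phase, we multiply $\Yt$ by a unimodular scalar to make it real, and we set $P=1/\eps$ and $\mathcal A=\{0\}$. We call this the real case. In the general case, we set $P=1/\eps^2$ and $\mathcal A=\R$. Put $b=1+42\eps$.

\emph{Step 1: Removing unsafe nodes.} Call node $i$ \emph{safe} if $r_i\le e^{-P}$, and let $\Yt_0$ be the principal submatrix of $\Yt$ on the safe nodes. Erasing the other rows and columns changes $\Yt$ by a matrix of nuclear norm at most $2\sum_{i\text{ unsafe}}\|\Yt e_i\|_2$. By \eqref{eq:subadd}, Lemma~\ref{lem:node} and Markov's inequality, for every $s\ge0$,
\begin{equation}\label{eq:remove}
\E T_s(\Yt)\le\E T_s(\Yt_0)+10\sum_i\big(q_i+e^P\E r_i\big).
\end{equation}
In Steps 2--6, all expectations are conditional on $\mathcal F$, and matrix indices range over the safe nodes. Sums over the lines at a node still include those leading to unsafe nodes.

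\emph{Step 2: Nodal Chernoff parameters.} Fix $0<\eta\le\frac12e^{-P/2}$ and put $\rho_i=r_i/\eps+\eta$. Since $P\ge1/\eps\ge100$, we have $\rho_i\le e^{-P/2}$. Apply Lemma~\ref{lem:reverse} to $Z_i^\phi$ with $s=1+2\eps-J_i(\phi)$. For each $\phi\in\mathcal A$, it gives a number $\lambda=\lambda_i(\phi)\ge0$ with
\begin{equation}\label{eq:chernoff}
\E\exp\big(\lambda(J_i(\phi)+Z_i^\phi-b)\big)\le\rho_i .
\end{equation}
As $J_i\ge0$ and $b\le2$, this implies $\log\E e^{\lambda Z_i^\phi}+\log(1/\rho_i)\le2\lambda$. Both terms on the left are nonnegative. So $\lambda_i:=\inf_{\phi\in\mathcal A}\lambda_i(\phi)$ satisfies
\begin{equation}\label{eq:lambda}
e^{-2\lambda_i}\le\rho_i,\qquad\lambda_i\ge P/4\ge1 .
\end{equation}
Moreover, \eqref{eq:line1} gives $\sum_{\text{weak }l\ni i}p_l\min\{|y_l^\phi|,\lambda_i|y_l^\phi|^2\}\le16$ for each $\phi\in\mathcal A$. Using $\phi=0$, and also $\phi=\pi/2$ in the general case, we obtain
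\begin{equation}\label{eq:moment}
\sum_{\text{weak }l\ni i}p_l\min\{|y_l|,\lambda_i|y_l|^2\}\le64 .
\end{equation}

\emph{Step 3: The small pieces.} For a weak line $l=(i,k)$ between safe nodes, put
\[
\lambda_{ik}=\min\{\lambda_i,\lambda_k\},\qquad W_{ik}=W_{ki}=\min\Big\{1,\frac7{\lambda_{ik}|y_l|}\Big\}\,w_l .
\]
All other entries of $W$ are zero. Let $\mu_i=\eps+1/(\eps\lambda_i)$, $\Omega=\diag(\mu_i)$ and $V=\Omega^{-1/2}W\Omega^{-1/2}$. Since $\mu_i\mu_k\ge1/\lambda_{ik}$,
\[
|V_{ik}|^2\le49/\lambda_{ik},\qquad\E|V_{ik}|^2\le7p_l\min\{|y_l|,\lambda_i|y_l|^2\}.
\]
By \eqref{eq:moment}, $\sum_k\E|V_{ik}|^2\le448<22^2$. So Lemma~\ref{lem:matrix} applies to $\pm\Re V/22$ and $\pm\Im V/22$, with $\theta_i=2\lambda_i$. For Hermitian $H$ we have $\tr(\Omega^{1/2}H\Omega^{1/2})_+\le\|\Omega\|\tr H_+$, and $\|\Omega\|\le5$ by \eqref{eq:lambda}. With $C_2=22C_1$, it follows that
\begin{equation}\label{eq:small}
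\E\tr(W'-C_2\Omega)_+\le5C_2\sum_i\rho_i\qquad\text{for }W'\in\{\pm\Re W,\pm\Im W\}.
\end{equation}

\emph{Step 4: The large pieces.} The symmetric matrix $M=\Yt_0+W$ has diagonal entries $D_i$. Since $\lambda_{ik}\le\lambda_i$,
\[
\sum_{k\ne i}|M_{ik}|\le\Gamma_i:=U_i+\sum_{\text{weak }l\ni i}(|y_l|-7/\lambda_i)_+|\xi_l-p_l| .
\]
Define
\begin{equation}\label{eq:H}
H_i(\phi)=\frac12\Big[D_i^\phi+\sum_{\text{strong }l\ni i}|w_l^\phi|+\sum_{\text{weak }l\ni i}(|y_l^\phi|-4/\lambda_i)_+|\xi_l-p_l|\Big].
\end{equation}
The strong lines contribute exactly $J_i(\phi)$ to $H_i(\phi)$. Replacing $\lambda_i$ by $\lambda_i(\phi)\ge\lambda_i$ can only increase \eqref{eq:H}. Applying \eqref{eq:line2} to each weak line, and then \eqref{eq:chernoff}, gives
\begin{equation}\label{eq:Hbound}
\E\exp\big(\lambda_i(\phi)(H_i(\phi)-b)\big)\le\rho_i\qquad\text{for }\phi\in\mathcal A .
\end{equation}

\emph{Step 5: The real case.} Here $\lambda_i=\lambda_i(0)$ and $D_i+\Gamma_i\le2H_i(0)$. Diagonal dominance gives $M\preceq\diag(2H_i(0))$, so
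\[
\Yt_0-(2b+C_2\eps)\preceq\diag\Big(2(H_i(0)-b)+\frac{C_2}{\eps\lambda_i}\Big)+(-W-C_2\Omega).
\]
Use $x_+\le2e^{\lambda_ix/2}$ and \eqref{eq:Hbound} on the first term, and \eqref{eq:small} on the second. This yields
\[
\E\tr(\Yt_0-2b-C_2\eps)_+\le\big(2e^{C_2/(2\eps)}+5C_2\big)\sum_i\rho_i .
\]
Replacing every $y_l$ by $-y_l$ changes neither the $r_i$ nor the safe nodes. The same bound therefore holds for $-\Yt_0$, and $\E T_{2+C\eps}(\Yt_0)\le e^{C/\eps}\sum_i\rho_i$.

\emph{Step 6: The general case.} Now $\Omega\preceq5\eps I$ by \eqref{eq:lambda}. Hence \eqref{eq:subadd} and \eqref{eq:small} give $\E T_{10C_2\eps}(W)\le20C_2\sum_i\rho_i$.

For $M$ we average over directions, as in the classical bound $1/\pi$ for subsums of complex numbers \cite[Lem.~6.3]{rudin}. Let $\mathcal I$ be the interval of length $\pi$ centered at $\arg D_i$, with any center if $D_i=0$. Then
\[
\frac12\int_{\mathcal I}D_i^\phi\,d\phi=|D_i|,\qquad\frac12\int_{\mathcal I}|z^\phi|\,d\phi=|z|\quad\text{for all }z\in\C .
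\]
In particular, $\frac12\int_{\mathcal I}(|y_l^\phi|-4/\lambda_i)_+\,d\phi\ge(|y_l|-2\pi/\lambda_i)_+$. Since $2\pi<7$, integrating \eqref{eq:H} gives $|D_i|+\Gamma_i\le\int_{\mathcal I}H_i(\phi)\,d\phi$. By \eqref{eq:Hbound} and $\lambda_i(\phi)\ge1$,
\[
\E(|D_i|+\Gamma_i-\pi b)_+\le\int_0^{2\pi}\E(H_i(\phi)-b)_+\,d\phi\le2\pi\rho_i .
\]
The Hermitian matrix $\left[\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right]$ has eigenvalues $\pm\sigma_k(M)$. By diagonal dominance, it is bounded above by the direct sum of two copies of $\diag(|D_i|+\Gamma_i)$. Hence $\E T_{\pi b}(M)\le4\pi\sum_i\rho_i$. Since $\Yt_0=M-W$, we obtain $\E T_{\pi+C\eps}(\Yt_0)\le C\sum_i\rho_i$.

\emph{Step 7: Conclusion.} Let $\eta\to0$ and average over $\mathcal F$. In both cases, $\E T_{\kappa+C\eps}(\Yt_0)\le e^{C/\eps}\sum_{i=1}^n\E r_i$. By \eqref{eq:remove} and Lemma~\ref{lem:node},
\[
\E T_{\kappa+C\eps}(\Yt)\le e^{P+C/\eps}\sum_{i=1}^nq_i .
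\]
Dividing $\eps$ by a large universal constant gives \eqref{eq:main} for all $\eps\in(0,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norm}}
\label{ap:norm}
\begin{proof}
\emph{Lower bounds.} Clearly $D_*\le\|\Yt\|$. Finner's inequality \cite{finner} states that $\E\prod_if_i\le\prod_i(\E f_i^2)^{1/2}$ when the $f_i\ge0$ are functions of independent variables, each of which enters at most two of the $f_i$. Each line has two endpoints, so it applies to the indicators of $\{|D_i|\le t\}$. This gives $\Pr(D_*\le t)\le e^{-\Sigma(t)/2}$. Now \eqref{eq:tail-low} follows from $1-e^{-x/2}\ge\frac13\min\{1,x\}$.

\emph{Convex functions and the mean.} Let $X=\|\Yt\|/(\kappa+\eps)$. For $t>0$, put $t'=\inf\{s\ge t:\Sigma(s)\le1\}$. Theorem~\ref{thm:main} at level $t'$ and \eqref{eq:tail-low} give
\[
\E(X-t)_+\le t'-t+K_\eps\int_{t'}^\infty\Sigma(s)\,ds\le K_\eps\int_t^\infty\min\{1,\Sigma(s)\}\,ds\le3K_\eps\E(D_*-t)_+ .
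\]
By continuity this also holds at $t=0$. Every admissible $\Psi$ is a nonnegative constant plus an integral of the functions $(x-t)_+$, $t\ge0$, against a positive measure. This proves \eqref{eq:convex}, after enlarging the constant in $K_\eps$. The case $t=0$, $\eps=1$ gives the upper bound in \eqref{eq:mean}. Integrating \eqref{eq:tail-low} gives the lower bound.

\emph{The upper tail.} We may assume that $\Pr(D_*>t)\le1/8$, since $K_\eps\ge8$. Then $\Sigma(t)\le3\Pr(D_*>t)$ by \eqref{eq:tail-low}. Fix a node $i$ and let $v=\E|D_i|^2$, so that $\E|D_i|^4\le3v^2+y_*^2v$. If $\sqrt v>2t+y_*$, the Paley--Zygmund inequality would give $\Pr(|D_i|>t)\ge9/64>1/8$. Hence $\sqrt v\le2t+y_*$.

Order the lines at $i$, and let $A$ be the event that some partial sum of $D_i$ has modulus greater than $t+2\sqrt v$. The first such partial sum has modulus at most $t+2\sqrt v+y_*$. Given the terms up to that time, the remaining sum has second moment at most $v$. Chebyshev's inequality therefore gives $\Pr(A)\le\frac43\Pr(|D_i|>t)$, and $A$ contributes at most $(3\sqrt v+y_*)\Pr(A)$ to $\E(|D_i|-t)_+$. Outside $A$ we have $|D_i|-t\le2\sqrt v$. Altogether,
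\[
\E(|D_i|-t)_+\le\big(6\sqrt v+\tfrac43y_*\big)\Pr(|D_i|>t)\le12(t+y_*)\Pr(|D_i|>t).
\]
By Markov's inequality and Theorem~\ref{thm:main},
\[
\Pr\big(\|\Yt\|>(\kappa+\eps)t\big)\le\frac2{\eps t}\,\E T_{(\kappa+\eps/2)t}(\Yt)\le\frac{24K_{\eps/2}}{\eps}\Big(1+\frac{y_*}t\Big)\Sigma(t).
\]
Enlarging the constant in $K_\eps$ once more gives \eqref{eq:tail-up}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{source} S.~Talkington, C.~Khanpour, R.~K. Gupta, S.~A. Dorado-Rojas, D.~Turizo, H.~Park, D.~M. Ostrovskii, and D.~K. Molzahn, ``Admittance matrix concentration inequalities for understanding uncertain power networks,'' arXiv:2510.17798, 2025.
\bibitem{tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, pp.~1--230, 2015.
\bibitem{bandeira} A.~S. Bandeira, ``Random Laplacian matrices and convex relaxations,'' \emph{Found. Comput. Math.}, vol.~18, pp.~345--379, 2018.
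\bibitem{clo} A.~Campbell, K.~Luh, and S.~O'Rourke, ``Universality for the extreme eigenvalues of Laplacian random matrices,'' arXiv:2610.09076, 2026.
\bibitem{bvh} A.~S. Bandeira and R.~van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol.~44, pp.~2479--2506, 2016.
\bibitem{lvhy} R.~Lata{\l}a, R.~van Handel, and P.~Youssef, ``The dimension-free structure of nonhomogeneous random matrices,'' \emph{Invent. Math.}, vol.~214, pp.~1031--1080, 2018.
\bibitem{seginer} Y.~Seginer, ``The expected norm of random matrices,'' \emph{Combin. Probab. Comput.}, vol.~9, pp.~149--166, 2000.
\bibitem{fang} Y.~Fang, ``Dimension-free spectral norm bound for weighted Rademacher matrices,'' preprint, 2026, as cited in \cite{meller}.
\bibitem{meller} R.~Meller, ``Two-sided estimates for the spectral norm of matrices with independent entries,'' arXiv:2612.28522, 2026.
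\bibitem{ls} R.~Lata{\l}a and W.~\'Swi\k{a}tkowski, ``Norms of randomized circulant matrices,'' \emph{Electron. J. Probab.}, vol.~27, paper no.~80, 2022.
\bibitem{kallenberg} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd~ed. Springer, 2002.
\bibitem{vanbeek} P.~van Beek, ``An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~23, pp.~187--196, 1972.
\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{rudin} W.~Rudin, \emph{Real and Complex Analysis}, 3rd~ed. McGraw-Hill, 1987.
\bibitem{finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, pp.~1893--1901, 1992.
\end{thebibliography}

\end{document}
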